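\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\numberwithin{equation}{section}

\title{Limits of robust subset selection in Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The breakdown point of robust subset selection describes when the fit stays bounded, but not whether the fit contains any true predictor. We study how much of the support any estimator can recover when a fraction $\delta<1/2$ of the observations is replaced adversarially. The predictors and noise are independent Gaussian, $k=o(n)$ coefficients equal $\pm1$, and the sample size $n$ is proportional to the information limit $n^\star$ for clean data. As the signal-to-noise ratio diverges, the best worst-case F1 score converges, away from its jumps, to an explicit staircase with values $2/(L+1)$. The integer $L$ comes from the generalized Singleton bound if only the response is contaminated, and from the Johnson bound if the predictors are. The score vanishes, and the null model cannot be beaten, below $n^\star/(1-\delta)$ observations in the first case and below $n^\star/(1-\delta)^2$ in the second. In the same limit, with whole observations replaced, optimally trimmed robust subset selection drops from score one to score zero at $n^\star/(1-2\delta)$. The impossibility results also hold at every fixed signal-to-noise ratio. There, for replacement of whole observations, a variational formula gives the exact threshold for a nonvanishing score.
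\end{abstract}

\section{Introduction}

Consider the linear model $Y=X\beta+\varepsilon$, in which $X\in\mathbb{R}^{n\times p}$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\beta$ belongs to
\[
\cB:=\{\beta\in\{-1,0,1\}^p:\|\beta\|_0=k\}.
\]
For samples that contain outliers, Thompson (2020) proposed robust subset selection (``robust subsets''), which solves
\begin{equation}\label{eq:rss}
\min_{b,A}\ \frac12\sum_{i\in A}(y_i-x_i^Tb)^2\qquad\text{s.t.}\quad\|b\|_0\le k,\quad A\subseteq[n],\quad|A|\ge h.
\end{equation}
He proved that the objective value has breakdown point $(n-h+1)/n$, and he assessed support recovery by simulation.

Those simulations contain two findings that a breakdown point cannot address. First, the robust estimators generally coped worse with contamination of $X$ than with contamination of $Y$. Second, in high dimensions with a weak signal and many contaminated predictors, none of them did much better than the null model. Thompson suggested that the task might be impossible in that case. We ask when it is impossible, whether the answer depends on which part of the data is contaminated, and how much room is left to improve on \eqref{eq:rss}.

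\subsection{Worst-case recovery}

Write $S$ for the support of $\beta$, and put
\[
\snr:=\frac{k}{\sigma^2},\qquad C:=\frac12\log(1+\snr),\qquad n^\star:=\frac{\log|\cB|}{C}.
\]
All parameters may depend on $n$. With $m$ the number of outliers, we assume throughout that, as $n\to\infty$,
\begin{equation}\label{eq:regime}
\frac kn\to0,\qquad\liminf\snr>0,\qquad\frac mn\to\delta\in(0,\tfrac12),\qquad\frac{n^\star}{n}\to R\in(0,\infty).
\end{equation}
These conditions imply $p/k\to\infty$ and $k\log(p/k)=(R+o(1))nC$.

As in the definition of a breakdown point, an \emph{admissible contamination} $(\tilde X,\tilde Y)$ changes at most $m$ rows of the sample arbitrarily. There are three settings $c\in\{Y,X,XY\}$, according to whether the response, the predictors, or both may change in those rows.

\begin{definition}
In setting $c$, the worst-case F1 score of a selector $\hat S=\hat S(\tilde X,\tilde Y)$ and the worst-case error of an estimator $\hat\beta=\hat\beta(\tilde X,\tilde Y)$ are
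\[
\min_{\beta\in\cB}\E\inf_{(\tilde X,\tilde Y)}\frac{2|\hat S\cap S|}{|\hat S|+k}
\qquad\text{and}\qquad
\max_{\beta\in\cB}\E\sup_{(\tilde X,\tilde Y)}\frac{\|\hat\beta-\beta\|_2^2}{k},
\]
where $(\tilde X,\tilde Y)$ ranges over admissible contaminations. Their optimal values over all procedures are denoted $F_c$ and $\cE_c$. The optimal error when $\cB$ is restricted to nonnegative vectors is $\cE_c^+\le\cE_c$.
\end{definition}

The error is the excess out-of-sample prediction loss, scaled so that the null model $\hat\beta=0$ has error one.

\subsection{Contributions and organization}

Our main result is the limit of $F_c$ in all three settings when $\snr\to\infty$, for every $R$ other than the jump points. The limit is positive exactly when $R<1-\delta$ in setting $Y$, and exactly when $R<(1-\delta)^2$ in the other two. The impossibility half needs only \eqref{eq:regime}. For fixed $\snr$ in setting $XY$, we also find the exact contamination level at which the score vanishes. Finally, for $\snr\to\infty$ in setting $XY$, we show that the threshold of robust subsets with the best deterministic $h$ is $R=1-2\delta$. Its distance from the limit for all estimators is therefore $\delta^2$.

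Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:optimal} treats arbitrary estimators, and Section~\ref{sec:rss} treats robust subsets. Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Background}\label{sec:background}

\subsection{Sparse and robust regression}

For clean data and fixed $k$, Jin et al.\ (2010) obtained the sharp sample size for support recovery through an analogy with channel coding. Reeves et al.\ (2019) proved an all-or-nothing transition at $n^\star$ for sufficiently sparse binary coefficients and large $\snr$: almost all of the support can be found above $n^\star$, and almost none below it. Our results show what contamination does to this transition.

For \eqref{eq:rss}, Insolia et al.\ (2020) proved oracle properties under mean-shift outliers and a separation condition, and Christidis and Cohen Freue (2023) derived the breakdown point of the coefficients. Werner (2021) introduced a breakdown point for variable selection. Sufficient conditions for support recovery with outliers appear in Chen et al.\ (2013) and Ndaoud and Tsybakov (2018), and minimax estimation rates in Gao (2020) and Li and Neykov (2026). Diakonikolas et al.\ (2026) studied the rates attainable when only the response is contaminated. The sample size conditions and rates in this literature hold up to constant factors, so they do not locate a threshold in the regime \eqref{eq:regime}. We know of no earlier sharp result on partial recovery in that regime.

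\subsection{List decoding}

Karmalkar et al.\ (2019) and Raghavendra and Yau (2020) studied regression estimators that return a short list of fits when most observations are outliers. Here lists become necessary with a minority of outliers, because false models can fit many clean observations by chance.

The two counting bounds that arise are due to Johnson (1962) and Shangguan and Tamo (2020). The Johnson bound is known to be essentially attained by specially constructed codes (Goldreich et al., 2000). We show that it is the exact limit for a \emph{random} design once outliers may enter the design. Our attack on the response adapts the argument of Shangguan and Tamo, and the matching guarantee adapts a partition argument of Chen and Zhang (2025). The attack on the predictors combines soft covering (Wyner, 1975) with the coupling inequality of Marton (1986). A related comparison of the regression model with pure noise underlies the work of Reeves et al.\ (2019).

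\section{Optimal recovery}\label{sec:optimal}

\subsection{Two staircases}

For an integer $L\ge2$, let $f$ be the fractional part of $L\delta$, and define
\[
G_L(\delta):=1-\frac{L\delta}{L-1},\qquad
J_L(\delta):=(1-\delta)^2-\frac{\delta(1-\delta)}{L-1}+\frac{f(1-f)}{L(L-1)}.
\]
The second quantity is the smallest possible average pairwise intersection of $L$ events of probability $1-\delta$. Indeed, if $\nu$ of the events occur, that average is $\E[\nu(\nu-1)]/(L(L-1))$. It is minimized when $\nu$ is supported on the integers adjacent to its mean $L(1-\delta)$. Choosing the $\nu$ events uniformly at random makes all pairwise intersections equal.

Both sequences are continuous in $\delta$ and nondecreasing in $L$. They start from $G_2=J_2=1-2\delta$ and approach $1-\delta$ and $(1-\delta)^2$, respectively, from strictly below. With $G_1=J_1=0$, put
\[
L_Y:=\sup\{L:G_L(\delta)<R\},\qquad L_X=L_{XY}:=\sup\{L:J_L(\delta)<R\}.
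\]

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}. In each setting $c$,
\[
\limsup F_c\le\frac{2}{L_c+1}\qquad\text{and}\qquad\liminf\cE_c^+\ge1-\frac1{L_c}.
\]
In particular, $F_c\to0$ and $\cE_c\to1$ if $c=Y$ and $R\ge1-\delta$, or if $c\in\{X,XY\}$ and $R\ge(1-\delta)^2$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and $\snr\to\infty$. Suppose that $R$ differs from every $G_L(\delta)$ if $c=Y$, and from every $J_L(\delta)$ otherwise. Then
\[
F_c\to\frac{2}{L_c+1}\qquad\text{and}\qquad\cE_c^+\to1-\frac1{L_c}.
\]
\end{theorem}

The ratio $\snr$ may diverge arbitrarily slowly. It diverges, for example, when $\sigma$ is fixed and $k\to\infty$.

The difference between the settings has a simple informal explanation. The adversary wants $L$ disjoint models, each of which fits $(1-\delta)n$ rows. Chance lets a false model fit about $Rn$ clean rows. A replaced response can be made to fit one model, and any further agreement in that row must again come from chance. Replaced predictors can be made to fit all the models at once. Only the pairwise intersections of the fitted sets are then constrained, which is the situation of the Johnson bound.

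Two remarks are in order.
\begin{itemize}
\item Under Theorem~\ref{thm:upper}, almost complete recovery ends at $R=1-2\delta$ in every setting, so this threshold does not reveal the difference. Just beyond it, the score is $2/3$ in setting $Y$. It is $2/(\lfloor1/\delta\rfloor+1)$ in setting $X$, because $J_L=1-2\delta$ exactly when $2\le L\le1/\delta$.
\item The difficult configuration in Thompson (2020) has $n=100$, $p=500$, $k=5$, and $\snr=1$, so $n^\star/n\approx0.86$. For $\delta=0.1$, this lies between $(1-\delta)^2=0.81$ and $1-\delta=0.9$. The comparison is only suggestive, since those samples are small, their predictors are correlated, and their outliers are not adversarial.
\end{itemize}

\subsection{Fixed signal-to-noise ratio}

When the noise is not small, a model can fit a row to an intermediate degree, and counting must be replaced by relative entropy $D(\cdot\|\cdot)$. Let $\Phi$ be the standard normal law. Let $P$ be the bivariate normal law with standard marginals and correlation $\sqrt{\snr/(1+\snr)}$. We write $\law(\cdot\mid\cdot)$ for a conditional law.

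\begin{definition}
A \emph{scheme} consists of real random variables $U,V$, a random vector $Z$, and an indicator $B$ such that $\Pr\{(U,V)\in\cdot\,,B=1\}\le P$ as measures. Its \emph{cost} is
\[
\E\big[B\,D\big(\law(U\mid V,Z)\,\|\,\Phi\big)\big],
\]
with $0\cdot\infty=0$. Let $\delta^\star$ be the infimum of $\Pr(B=0)$ over schemes of cost at most $RC$.
\end{definition}

Here $U$ represents a standardized fitted value, $V$ the standardized response, and $B=1$ an untouched row.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:regime} with $\snr$ fixed. If $\delta>\delta^\star$, then $F_{XY}\to0$ and $\cE_{XY}\to1$. If $\delta<\delta^\star$, then $\liminf F_{XY}>0$. Moreover, $0<\delta^\star\le1-\sqrt R$ whenever $R<1$.
\end{theorem}

\section{Robust subset selection}\label{sec:rss}

We apply \eqref{eq:rss} to the contaminated sample, with the true $k$ and a deterministic $h$. Ties may be broken in any way.

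\begin{theorem}\label{thm:rss}
Assume \eqref{eq:regime}, $\snr\to\infty$, and $h/n\to\gamma\in[1/2,1]$. In setting $XY$, the worst-case F1 score of robust subsets
\begin{enumerate}
\item[(i)] tends to one if $h\le n-m$ and $\gamma>R+\delta$;
\item[(ii)] tends to zero if $\gamma>1-\delta$ or $\gamma<R+\delta$.
\end{enumerate}
\end{theorem}

Thus $h=n-m$ gives almost complete recovery for all $R<1-2\delta$, and by Theorem~\ref{thm:lower} no estimator does so for $R>1-2\delta$. Beyond that point robust subsets has limiting score zero for every $\gamma$, whereas the optimal score stays positive until $R=(1-\delta)^2$. Table~\ref{tab} gives an example.

A competitor that only has to find a positive fraction of the support, or to beat the null model, can therefore save at most a fraction $\delta^2/(1-\delta)^2$ of the observations that robust subsets needs. At $\delta=0.1$, this fraction is $1/81$.

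\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$R$ & 0.45 & 0.51 & 0.60 & 0.65 & 0.80\\
\midrule
Optimal, setting $Y$ & 1 & 2/3 & 2/3 & 1/2 & 0\\
Optimal, settings $X$ and $XY$ & 1 & 2/5 & 0 & 0 & 0\\
Robust subsets with the best $h$, setting $XY$ & 1 & 0 & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\caption{Limiting worst-case F1 scores for $\delta=1/4$ and $\snr\to\infty$.}
\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

For independent Gaussian predictors and a strong signal, contamination turns the all-or-nothing transition into a staircase, and the staircase ends sooner when the predictors are contaminated. Robust subsets attains its top step and none of the others.

The estimators that attain the remaining steps are exhaustive searches that use $k$, $\sigma$, and $m$. We make no claim about efficient computation. We have also not determined the optimal score below $\delta^\star$ at fixed $\snr$, or the exact prediction error on the intermediate steps when the signs of the coefficients are unknown.

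\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Chen, Y., Caramanis, C., and Mannor, S. (2013). Robust sparse regression under adversarial corruption. \emph{ICML}.
\item Chen, Y. and Zhang, Z. (2025). Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. \emph{STOC}.
\item Christidis, A.-A. and Cohen Freue, G. (2023). Robust multi-model subset selection. arXiv:2311.13202.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}. 2nd ed. Springer.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26.
\item Goldreich, O., Rubinfeld, R., and Sudan, M. (2000). Learning polynomials with queries: The highly noisy case. \emph{SIAM J. Discrete Math.} 13.
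\item Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. \emph{Inform. Control} 36.
\item Insolia, L., Kenney, A., Chiaromonte, F., and Felici, G. (2020). Simultaneous feature selection and outlier detection with optimality guarantees. arXiv:2007.06114.
\item Jin, Y., Kim, Y.-H., and Rao, B. D. (2010). Support recovery of sparse signals. arXiv:1003.0888.
\item Johnson, S. M. (1962). A new upper bound for error-correcting codes. \emph{IRE Trans. Inform. Theory} 8.
\item Karmalkar, S., Klivans, A., and Kothari, P. (2019). List-decodable linear regression. \emph{NeurIPS}.
\item Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32.
\item Ndaoud, M. and Tsybakov, A. B. (2018). Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145.
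\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\item Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. \emph{SODA}.
\item Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\item Shangguan, C. and Tamo, I. (2020). Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius. \emph{STOC}.
\item Thompson, R. (2020). Robust subset selection. arXiv:2005.08217.
\item Werner, T. (2021). Trimming stability selection increases variable selection robustness. arXiv:2111.11818.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\end{list}}

\appendix

\section{Optimal recovery}

Write $\tau^2:=k+\sigma^2=\sigma^2e^{2C}$ and $v_i:=y_i/\tau$. In a clean sample, $(x_i^T\beta/\sqrt k,v_i)$ has law $P$. The component of $x_i$ orthogonal to $\beta$ is standard normal and independent of this pair. We write $1_T$ for the indicator vector of $T$ and $X_A$ for the rows of $X$ in $A$. ``With high probability'' means with probability tending to one.

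\subsection{Two lemmas}

Let $M_1,\dots,M_{n'}$, with $n'\le n$, be iid random probability measures on $\mathbb R$. A \emph{planted block} is an $n'\times kN$ matrix $W$ generated as follows. Its columns form $k$ groups of size $N$, and $T$ contains one uniformly chosen column from each group. Given $T$ and $M=(M_i)$, the rows are independent. In row $i$, the sum $u_i:=k^{-1/2}\sum_{j\in T}W_{ij}$ has law $M_i$, and the component orthogonal to $1_T$ is independent standard normal.

\begin{lemma}\label{lem:plant}
Let $k=o(n)$ and $n'\E D(M_1\|\Phi)\le k\log N$. Suppose that either
\begin{enumerate}
\item[(a)] $M_i=N(\rho v_i,1-\rho^2)$ with $v_i\sim\Phi$, where $\rho\in(0,1)$ may depend on $n$; or
\item[(b)] $dM_i/d\Phi\le K$ for a constant $K$.
\end{enumerate}
Then
\begin{equation}\label{eq:kl}
\E D\big(\law(W\mid M)\,\|\,\Phi^{n'\times kN}\big)=O(\sqrt{nk}).
\end{equation}
Moreover, $W$ can be coupled with a standard normal matrix independent of $M$ so that the expected number of rows in which they differ is $o(n)$.
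\end{lemma}

In case (a), $\E D(M_1\|\Phi)=-\frac12\log(1-\rho^2)$, which equals $C$ when $\rho$ is the correlation of $P$.

\begin{proof}
For $T_0\subseteq T$, let $\Lambda_{T_0}$ be the density of the columns in $T_0$, given $T$ and $M$, relative to the standard normal law. This function is the same for every $T$ containing $T_0$. The density of $W$ given $M$ is $N^{-k}\sum_{T'}\Lambda_{T'}$.

Condition on $M$, the true $T$, and the columns in $T$. Integrating out the other columns turns $\Lambda_{T'}$ into $\Lambda_{T\cap T'}$. At most $N^{k-|T_0|}$ sets $T'$ have $T\cap T'=T_0$. By Jensen's inequality, the left side of \eqref{eq:kl} is at most
\begin{equation}\label{eq:jensen}
\E\log\sum_{T_0\subseteq T}N^{-|T_0|}\Lambda_{T_0}.
\end{equation}

If $|T_0|=j$, then $\log\Lambda_{T_0}$ is a sum of $n'$ iid terms with some mean $d_j$, where $d_0=0$ and $d_k=\E D(M_1\|\Phi)$. The increment $d_j-d_{j-1}$ is the expected divergence from $\Phi$ of one planted entry given $j-1$ others and $M$. It is nondecreasing in $j$, by exchangeability and convexity. Hence $d_j\le jd_k/k$, which is the inequality of Han (1978), and $\E\log\Lambda_{T_0}\le j\log N$.

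In case (a), each term is the log likelihood ratio of a normal pair with correlation $\rho_j=\rho\sqrt{j/k}$ against independence. Diagonalizing shows that the centered term is $\rho_j(g^2-g'^2)/2$, with $g,g'$ independent standard normal. In case (b), each term $\xi$ satisfies $\E e^{\xi}\le K$ and $\E e^{-\xi}\le1$. In both cases there is a constant $c_0\ge1$ such that each centered term has moment generating function at most $e^{c_0\theta^2}$ for $0<\theta\le1/c_0$. Since $(\sum a_j)^\theta\le\sum a_j^\theta$, the quantity \eqref{eq:jensen} is at most
\[
\frac1\theta\log\sum_{T_0\subseteq T}\E\exp\{\theta(\log\Lambda_{T_0}-\E\log\Lambda_{T_0})\}\le\frac{k\log2}{\theta}+c_0n\theta.
\]
Taking $\theta=\sqrt{k/n}$ proves \eqref{eq:kl}.

Marton's (1986) inequality states that any law $Q$ and any product law $Q_0$ on $n'$ factors have a coupling in which the expected number of differing coordinates is at most $\sqrt{n'D(Q\|Q_0)/2}$. Apply it to the rows, conditionally on $M$. Jensen's inequality then gives the bound $O(n^{3/4}k^{1/4})=o(n)$.
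\end{proof}

\begin{lemma}\label{lem:average}
Fix $L$ and a setting $c$. Let $(\tilde X,\tilde Y)$ be a random sample, and let $S_1,\dots,S_L$ be random sets of size $k$ with $\E|S_l\cap S_{l'}|=o(k)$ for $l\ne l'$. Suppose that for each $l$ there is a coupled sample such that
\begin{itemize}
\item given $S_l$, it follows the clean model with $\beta=1_{S_l}$;
\item with high probability, $(\tilde X,\tilde Y)$ is an admissible contamination of it.
\end{itemize}
Then $\limsup F_c\le2/(L+1)$ and $\liminf\cE^+_c\ge1-1/L$.
\end{lemma}

\begin{proof}
Projecting $\hat\beta$ onto the ball of radius $\sqrt k$ does not increase its error, so both criteria may be taken bounded. The worst-case performance of a procedure is then no better, up to $o(1)$, than its expected performance on $(\tilde X,\tilde Y)$ against $S_l$, averaged over $l$. With $\Omega:=\sum_{l<l'}|S_l\cap S_{l'}|$,
\[
\frac1L\sum_l\frac{2|\hat S\cap S_l|}{|\hat S|+k}\le\frac2L\cdot\frac{\min(|\hat S|,Lk)+\Omega}{|\hat S|+k}\le\frac2{L+1}+\frac{2\Omega}{Lk}
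\]
and
\[
\frac1{Lk}\sum_l\|\hat\beta-1_{S_l}\|_2^2\ge1-\frac1k\Big\|\frac1L\sum_l1_{S_l}\Big\|_2^2=1-\frac1L-\frac{2\Omega}{L^2k}.
\]
Take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to verify the hypotheses of Lemma~\ref{lem:average} for every finite $L$ with $2\le L\le L_c$.

\paragraph{Settings $X$ and $XY$.}
Choose $\delta'\in(0,\delta)$ with $J_L(\delta')<R$. By the description of $J_L$ in Section~\ref{sec:optimal}, there are deterministic sets $A_1,\dots,A_L\subseteq[n]$ with
\[
|A_l|/n\to1-\delta',\qquad|A_l\cap A_{l'}|/n\to J_L(\delta')\quad(l\ne l').
\]
Split the predictors into $L$ blocks, each with $k$ groups of size $N=\lfloor p/(Lk)\rfloor$. Leftover predictors are independent noise. Independently for each $l$, let $S_l$ contain one uniformly chosen predictor from each group of block $l$. These supports are disjoint.

Draw $Y\sim N(0,\tau^2I_n)$. Given $Y$ and the supports, generate $\tilde X$ independently across rows and blocks. If $i\in A_l$, block $l$ of row $i$ has its conditional law given $y_i$ in the clean model with $\beta=1_{S_l}$. Otherwise it is standard normal.

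Fix $l$, and redraw each row $i\notin A_l$ of $\tilde X$ from the clean conditional law of $x_i$ given $y_i$ under $\beta=1_{S_l}$. Given $(Y,S_l)$, the blocks of the resulting matrix are independent, and block $l$ has exactly its clean law. Every other block $l'$ is a planted block of type (a) on the rows $A_l\cap A_{l'}$ and is standard normal elsewhere. For large $n$,
\[
|A_l\cap A_{l'}|\,C\le k\log N=(R+o(1))nC.
\]
Apply Lemma~\ref{lem:plant} to each of these blocks separately. After changing $o(n)$ further rows in expectation, they become standard normal and independent of $Y$, $S_l$, block $l$, and one another. The result is a clean sample for $1_{S_l}$ with the same response $Y$. With high probability, its design differs from $\tilde X$ in at most $(\delta'+o(1))n\le m$ rows.

\paragraph{Setting $Y$.}
Choose $a$ with $G_L(\delta)<a<\min(R,1)$. Put $n'=\lfloor an\rfloor$, $N=\lceil e^{n'C/k}\rceil$, and $N_1=\lfloor p/(kN)\rfloor$, so that $k\log N_1=(R-a+o(1))nC$. Form $k$ groups of predictors, each divided into $N_1$ cells of size $N$. Let $S$ contain one uniformly chosen predictor from each group, and let $H=(H_1,\dots,H_k)$ record their cells.

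Generate $n'$ clean observations $\mathcal D$ with $\beta=1_S$, and draw $S_1,\dots,S_L$ independently from the posterior of $S$ given $\mathcal D$. Given $H$, the chosen cells form a planted block of type (a). By \eqref{eq:kl}, $\law(\mathcal D\mid H)$ has divergence $O(\sqrt{nk})$ from the law under which predictors and response are independent. The latter does not depend on $H$, so the mutual information $\mathrm I(H;\mathcal D)$ is $O(\sqrt{nk})$.

The $H_j$ are independent, so $\sum_j\mathrm I(H_j;\mathcal D)\le\mathrm I(H;\mathcal D)$. Regard the cells of $S_2$ as guesses of the $H_j$. Fano's inequality gives
\[
\E|S_1\cap S_2|=\E|S\cap S_2|\le\frac{\mathrm I(H;\mathcal D)+k\log2}{\log N_1}=o(k).
\]

Give the remaining $n-n'$ rows fresh standard normal predictors and split them into $L$ nearly equal parts. Generate the responses of part $l$ from $1_{S_l}$. Regenerating the responses of all other parts from $1_{S_l}$ produces a clean sample for $1_{S_l}$. This changes at most $(1-1/L)(1-a)n+O(1)$ responses, which is eventually less than $m$ because $a>G_L(\delta)$.

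Finally, the null model shows that $\cE_c\le1$, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By Theorem~\ref{thm:lower}, we may assume that $L:=L_c$ is finite, and we need only construct estimators. Choose $R'>R$ with $R'<G_{L+1}(\delta)$ in setting $Y$, and with $R'<J_{L+1}(\delta)$ otherwise. Put $\kappa=1/C\to0$. Call two vectors in $\cB$ \emph{separated} if each support has more than $\kappa k$ elements outside the other.

\paragraph{Typical samples.}
A \emph{configuration} is a list $(\beta_l,A_l)_{l=1}^q$ of pairwise separated vectors and subsets of $[n]$, with $2\le q\le L+1$. It is \emph{consistent} with $X$ if
\begin{equation}\label{eq:consistent}
\|X_{A_l\cap A_{l'}}(\beta_l-\beta_{l'})\|_2^2\le8n\sigma^2\qquad\text{for all }l\ne l'.
\end{equation}

Partition its indices into parts $\Pi_0,\dots,\Pi_d$ as follows. Open a part with the least unassigned index. While some unassigned vector has at most $\kappa k$ predictors outside the union of all assigned supports, add the least such index to the current part. Then open the next part. Let $T_j$ be the union of the supports in $\Pi_0,\dots,\Pi_j$. The construction has three properties:
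\begin{itemize}
\item $\Pi_0=\{1\}$ by separation, so $d\ge1$;
\item for $j\ge1$, each vector in $\Pi_j$ has more than $\kappa k$ predictors outside $T_{j-1}$;
\item $|T_d\setminus T_0|\le(d+q\kappa)k$.
\end{itemize}
Put $\bar A_j:=\bigcup_{l\in\Pi_j}A_l$ and $\Delta:=\sum_j|\bar A_j|-|\bigcup_j\bar A_j|$.

Call $(X,Y)$ \emph{typical} for $\beta$ if $\|Y-X\beta\|_2^2\le2n\sigma^2$ and if $\Delta\le dR'n$ for every configuration that is consistent with $X$ and has $\beta_1=\beta$.

\begin{lemma}\label{lem:typical}
A clean sample is typical for its coefficient vector with high probability, uniformly over $\cB$.
\end{lemma}

\begin{proof}
The first condition follows from the law of large numbers. For the second, fix a configuration. Suppose row $i$ lies in $\bar A_j$ exactly for $j\in\{j_0<\dots<j_t\}$, and choose $l_r\in\Pi_{j_r}$ with $i\in A_{l_r}$. Consider the variables
\[
g_{ir}:=x_i^T(\beta_{l_r}-\beta_{l_0}),\qquad r=1,\dots,t.
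\]
Over all rows there are $\Delta$ of them, and \eqref{eq:consistent} implies $\sum g_{ir}^2\le4q^2n\sigma^2$.

The entries of $x_i$ in $T_{j_r-1}$ determine $g_{i1},\dots,g_{i,r-1}$. Given these entries, $g_{ir}$ is normal with variance greater than $\kappa k$. A normal variable $g$ with variance $s^2$ and any mean satisfies $\E e^{-g^2/(2\sigma^2)}\le(1+s^2/\sigma^2)^{-1/2}$. Successive conditioning and Markov's inequality show that the configuration is consistent with probability at most
\[
e^{2q^2n}(1+\kappa\,\snr)^{-\Delta/2}.
\]
Since $1+\kappa\,\snr\ge\kappa e^{2C}$ and $C\to\infty$, this is at most $\exp\{-(dR'-o(1))nC\}$ when $\Delta>dR'n$.

To count configurations, note that $\binom pj\le(p/k)^jk^j/j!$, and therefore
\begin{equation}\label{eq:count}
\sum_{j\le t}\binom pj\le(p/k)^te^k.
\end{equation}
For given $q$, $d$, and $\beta_1$, choose $T_d$, then the vectors, and then the sets $A_l$. The number of choices is at most
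\[
(p/k)^{(d+q\kappa)k}e^k\,3^{q^2k}\,2^{qn}=\exp\{(dR+o(1))nC\}.
\]
Since $R'>R$ and $d\ge1$, a union bound completes the proof.
\end{proof}

\paragraph{The list.}
Call $\beta$ \emph{plausible} if the observed sample is an admissible contamination of some sample that is typical for $\beta$. We claim that, for large $n$, no observed sample has $L+1$ pairwise separated plausible vectors.

Suppose $\beta_1,\dots,\beta_{L+1}$ are such vectors, with typical samples $(X^l,Y^l)$. Let $A_l$ consist of $n-m$ rows on which $(X^l,Y^l)$ agrees with $(\tilde X,\tilde Y)$. The residual of $\beta_l$ on these rows has norm at most $\sqrt{2n}\,\sigma$. By the triangle inequality, \eqref{eq:consistent} holds for $\tilde X$.

In settings $X$ and $XY$, the matrices $X^l$ and $\tilde X$ agree on $A_l\cap A_{l'}$. The two-element configuration with indices $l,l'$ is therefore consistent with $X^l$. It has $d=1$ and $\Delta=|A_l\cap A_{l'}|$, so $|A_l\cap A_{l'}|\le R'n$. This forces $J_{L+1}(m/n)\le R'$, which is false for large $n$.

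In setting $Y$, every $X^l$ equals $\tilde X$. For a nonempty index set $\Pi$, put
\[
w(\Pi):=\sum_{l\in\Pi}|A_l|-\Big|\bigcup_{l\in\Pi}A_l\Big|.
\]
We show by induction that $w(\Pi)\le(|\Pi|-1)R'n$. This is clear for singletons. Otherwise, partition the configuration indexed by $\Pi$ as above. Its parts are proper subsets of $\Pi$, and its first vector is plausible. Thus
\[
w(\Pi)=\sum_{j=0}^dw(\Pi_j)+\Delta\le\sum_{j=0}^d(|\Pi_j|-1)R'n+dR'n=(|\Pi|-1)R'n.
\]
For the full index set, this gives $(L+1)(n-m)-n\le LR'n$. Equivalently $G_{L+1}(m/n)\le R'$, which is again false for large $n$. The claim follows.

\paragraph{The estimators.}
Take a maximal family of pairwise separated plausible vectors, and let $\hat S$ be the union of their supports. Then $|\hat S|\le Lk$. If the clean sample is typical, the true $\beta$ is plausible under every admissible contamination. By maximality, some member $\beta_l$ of the family is not separated from it. The F1 score is then at least $2(1-\kappa)/(L+1)$, and Lemma~\ref{lem:typical} gives the limit of $F_c$.

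For $\cE_c^+$, use only nonnegative vectors. Let $\hat\beta$ be the point of least norm in the convex hull of the family, or zero if the family is empty. The members have nonnegative inner products, so $\hat\beta^T\beta_l\ge\|\hat\beta\|_2^2\ge k/L$. Hence $\|\hat\beta-\beta_l\|_2^2\le k(1-1/L)$, while $\|\beta_l-\beta\|_2^2\le2\kappa k$. On atypical samples the error is at most four. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We use \emph{thinning}: setting $B=0$ independently with probability $t$ multiplies the cost of a scheme by $1-t$ and raises $\Pr(B=0)$ by at most $t$.

\paragraph{The case $\delta>\delta^\star$.}
By thinning, there is a scheme with $\Pr(B=0)<\delta$ and cost strictly below $RC$. Fix $L$, and choose blocks and disjoint supports $S_1,\dots,S_L$ as in the proof of Theorem~\ref{thm:lower} for setting $X$.

Independently for each row, draw $(V_i,Z_i)$ from the scheme and put $\tilde y_i=\tau V_i$. Given this pair, draw the $L$ sums $u_{il}=\tilde x_i^T1_{S_l}/\sqrt k$ independently from $\law(U\mid V_i,Z_i)$. All orthogonal components of $\tilde x_i$ are independent standard normal.

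Fix $l$, and draw $B_i$ from its conditional law in the scheme given $(u_{il},V_i,Z_i)$. If $B_i=0$, replace the row. In the new row, $(u_{il},v_i)$ is drawn from the normalized remainder $P-\Pr\{(U,V)\in\cdot\,,B=1\}$, and all other components are standard normal. The response and block $l$ now have their clean joint law.

Condition on them, on $S_l$, and on all $(V_i,Z_i,B_i)$. The other blocks are then independent planted blocks, with $M_i=\law(U\mid V_i,Z_i)$ if $B_i=1$ and $M_i=\Phi$ otherwise. The quantity $\E D(M_i\|\Phi)$ is the cost of the scheme.

To obtain bounded densities, replace $\ell_i=dM_i/d\Phi$ by $\min(\ell_i,K)+e_i$, where $e_i=\int(\ell_i-K)_+\,d\Phi$. By maximal coupling, this changes each row, independently, with probability at most $L\E e_i$. That probability tends to zero as $K\to\infty$. The expected divergence converges to the original cost by dominated convergence, since the new density is at most $\ell_i+1$.

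For a large fixed $K$, the expected divergence is thus below $RC$, and the total probability of changing a row is below $\delta$. Lemma~\ref{lem:plant}(b) produces a clean sample after $o(n)$ further changes in expectation. Lemma~\ref{lem:average} applies, and $L$ is arbitrary.

\paragraph{The case $\delta<\delta^\star$.}
Fix a large $L$. We use Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10). It states that the empirical law of $n$ draws from $Q_0$ lies in a given weakly closed set with probability at most $\exp\{-n(\inf D(\cdot\|Q_0)-o(1))\}$, the infimum being over that set, and that the sublevel sets of $D(\cdot\|Q_0)$ are weakly compact. Distances between laws below are in the Prokhorov metric. Put
\[
\mathcal K:=\{Q:D(Q\|\Phi^{L+1})\le(L-1)RC\}.
\]

For linearly independent $\beta_1,\dots,\beta_L\in\cB$, write $u_{il}=x_i^T\beta_l/\sqrt k$ and $\zeta_i=(v_i,u_{i1},\dots,u_{iL})$. Let $\Sigma$ be the covariance of $\zeta_i$ in the clean model with $\beta=\beta_1$. In this proof, call a sample typical for $\beta_1$ if
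\begin{itemize}
\item the empirical law of $(u_{i1},v_i)$ is within $\eta_n$ of $P$;
\item for all such $\beta_2,\dots,\beta_L$, the empirical law of $\Sigma^{-1/2}\zeta_i$ is within $\eta_n$ of $\mathcal K$.
\end{itemize}
There are at most $\exp\{(L-1)(RC+o(1))n\}$ choices of $\beta_2,\dots,\beta_L$. For fixed $\eta>0$, compactness shows that the infimum of $D(\cdot\|\Phi^{L+1})$ at distance at least $\eta$ from $\mathcal K$ exceeds $(L-1)RC$. Hence clean samples are typical with high probability if $\eta_n\to0$ slowly enough. Define plausible vectors as before.

We claim that, for some fixed $\kappa\in(0,1)$ and all large $n$, no sample has $L$ plausible vectors whose supports overlap pairwise in at most $\kappa k$ predictors. Given the claim, take a maximal plausible family with these small overlaps and output the union of its supports. If the true vector is plausible, it overlaps some member in more than $\kappa k$ predictors. The F1 score is then at least $2\kappa/L$, as required.

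Suppose the claim fails. Along a subsequence there are samples with $L$ plausible vectors whose overlaps are $o(k)$. Consider the empirical laws of $\zeta_i$ in their $L$ typical samples. Along a further subsequence these converge to laws $Q_1,\dots,Q_L$. Under $Q_l$, the pair $(u_l,v)$ has law $P$. Since the overlaps are $o(k)$, the divergence of $Q_l$ from the product of this marginal and $\Phi^{L-1}$ is at most $(L-1)RC$.

In the observed sample, set to zero each row that agrees with none of the typical samples. The resulting empirical laws of $\zeta_i$ are tight. By lower semicontinuity, any limit is within total variation $\delta$ of every $Q_l$.

Now average over permutations of the labels, using convexity of total variation and divergence, and take a maximal coupling. We obtain $(V,U_1,\dots,U_L)$ and $(V',U'_1,\dots,U'_L)$ with the following properties:
\begin{itemize}
\item the first vector is exchangeable in the $U_l$;
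\item $(U_1',V')\sim P$, and the second vector has divergence at most $(L-1)RC$ from $P\otimes\Phi^{L-1}$;
\item the indicator $B$ that the two vectors are equal has $\Pr(B=0)\le\delta$.
\end{itemize}

We extract a scheme by conditioning on a random number of coordinates, a device familiar from correlation rounding (Raghavendra and Tan, 2012). For $2\le l\le L$, put
\[
\bar M_l:=\law(U_l\mid V,U_2,\dots,U_{l-1}),\qquad M_l:=\law(U_l\mid V,U_2,\dots,U_{l-1},B=1),
\]
with $M_l=\bar M_l$ where $B=1$ has conditional probability zero.

By convexity, the expected divergence of $\law(U_2',\dots,U_L'\mid V')$ from $\Phi^{L-1}$ is at most $(L-1)RC$. Conditioning also on $B$ raises it by at most $\log2$. Keeping the contribution of $B=1$ and using the chain rule gives
\[
\sum_{l=2}^L\E[B\,D(M_l\|\Phi)]\le(L-1)RC+\log2.
\]
The chain rule for $\mathrm I(U_2,\dots,U_L;B\mid V)\le\log2$ likewise gives
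\[
\sum_{l=2}^L\E[B\,D(M_l\|\bar M_l)]\le\log2.
\]

Draw $l$ independently and uniformly from $\{2,\dots,L\}$, and let $Z=(l,U_2,\dots,U_{l-1})$, padded with zeros. By exchangeability, $\law(U_1\mid V,Z)=\bar M_l$. Given $(V,Z)$, couple $U_1$ maximally with a variable $U$ of law $M_l$. Put $a=\Pr(B=1\mid V,Z)$ and $t=\Pr(U\ne U_1\mid V,Z)$. Pinsker's inequality gives
\[
\Pr(B=1,U\ne U_1)\le\E\min(a,t)\le(\E[at^2])^{1/3}\le\Big(\frac{\log2}{2(L-1)}\Big)^{1/3}.
\]
Thus $(U,V,Z,B\cdot1\{U=U_1\})$ is a scheme of cost at most $RC+(\log2)/(L-1)$. Thinning it yields $\delta^\star\le\delta+O(L^{-1/3})$, with a constant depending only on $RC$. This is a contradiction if $L$ was chosen large enough.

\paragraph{Bounds on $\delta^\star$.}
Let $R<1$. Take $V\sim\Phi$, an independent $B$ with mean $\sqrt R$, and a constant $Z$. Draw $U$ from $P(\cdot\mid V)$ if $B=1$ and from $\Phi$ otherwise. By convexity, the cost is at most $\sqrt R\cdot\sqrt R\,C$. Hence $\delta^\star\le1-\sqrt R$.

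For positivity, let $\ell=dP/d\Phi^2$ and $g=\log\{(1-1/K)\min(\ell,K)+1/K\}$. This function is bounded, and $\int e^{g(u,v)}\Phi(du)\le1$ for every $v$. Since $\int\log\ell\,dP=C$, we can fix $K$ with $\int g\,dP>RC$. In any scheme, the variational formula for relative entropy gives $D(\law(U\mid V,Z)\|\Phi)\ge\E[g(U,V)\mid V,Z]$. Also, the law of $(U,V)$ is within total variation $\Pr(B=0)$ of $P$. The cost is therefore at least $\int g\,dP-3\|g\|_\infty\Pr(B=0)$, and so $\delta^\star>0$. \qed

\section{Robust subset selection}

\subsection{Proof of Theorem \ref{thm:rss}}

\begin{lemma}\label{lem:rss}
Fix $a\in(0,1)$ and $\eta>0$. With high probability, the following holds in the clean sample. For every $A$ with $|A|\ge an$ and every $b$ with $\|b\|_0\le k$ whose support omits exactly $tk$ true predictors,
\[
\|Y_A-X_Ab\|_2^2\ge n\sigma^2(1+t\,\snr)\exp\{-2C(tR/a+\eta)\}.
\]
\end{lemma}

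\begin{proof}
We may take $|A|=\lceil an\rceil$ and enlarge the support of $b$ with irrelevant predictors to a set $T$ of size $k$. The least squares residual sum for $(A,T)$ is distributed as $\sigma^2(1+t\,\snr)\chi^2_\nu$, where $\nu=\lceil an\rceil-k$. Chernoff's bound gives $\Pr(\chi^2_\nu\le nu)\le e^{n/2}u^{\nu/2}$. By \eqref{eq:count}, the number of pairs $(A,T)$ with a given $t$ is at most
\[
2^{n+k}e^k(p/k)^{tk}=\exp\{(tR+o(1))nC\},
\]
uniformly in $t$. Take $u=\exp\{-2C(tR/a+\eta)\}$ and sum over the $k+1$ values of $t$. The failure probability is at most $\exp\{-(a\eta-o(1))nC\}$.
\end{proof}

\paragraph{Part (i).}
Choose $a\in(R,\gamma-\delta)$ and $\eta<1-R/a$. Since $h\le n-m$, the true $\beta$ together with $h$ untouched rows is feasible. With high probability, the optimal residual sum is thus at most $2n\sigma^2$ under every admissible contamination. An optimal solution retains at least $h-m\ge an$ untouched rows. Lemma~\ref{lem:rss} and the inequality $1+t\,\snr\ge te^{2C}$ give
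\[
t\le2\exp\{-2C(1-R/a-\eta)\}\to0.
\]
The F1 score is at least $1-t$.

\paragraph{Part (ii).}
Let $b^0$ have exactly $k$ nonzero entries, all outside $S$, and let $A^0$ be a set of $h-m$ rows. Replace $m$ rows outside $A^0$ by $(Kw_i,Kw_i^Tb^0)$, where the matrix with rows $w_i$ has all its $2k\times2k$ submatrices nonsingular. The vector $b^0$ fits these rows exactly, so the optimal residual sum is at most $\|Y_{A^0}-X_{A^0}b^0\|_2^2$ for every $K$.

If a $k$-sparse $b$ has a different support from $b^0$, then $b-b^0$ is $2k$-sparse and bounded away from zero. Its residual sum on any $2k$ of the outliers therefore tends to infinity with $K$, uniformly in $b$. For large $K$, every optimal solution either has the support of $b^0$, and hence F1 score zero, or retains more than $h-2k$ untouched rows. If $\gamma>1-\delta$, the second alternative is impossible for large $n$, and we are done.

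Suppose instead that $\gamma<R+\delta$. Choose $a'\in(\gamma-\delta,\min(R,\gamma))$ and $a\in(a',\gamma)$. Since $1+t\,\snr\ge e^{2Ct}$, Lemma~\ref{lem:rss} shows that the second alternative requires a residual sum of at least
\begin{equation}\label{eq:competitor}
n\sigma^2\exp\{2C(\min(0,1-R/a)-\eta)\}.
\end{equation}

It remains to choose $b^0$ and $A^0$ that do better. Take the first $n'=\lfloor a'n\rfloor$ rows and $k$ groups of $N=\lfloor p/k\rfloor-1$ irrelevant predictors. This submatrix is standard normal and independent of $Y$. Define $\rho\in(0,1)$ by
\[
-\tfrac12\log(1-\rho^2)=\frac{k\log N}{n'}=(R/a'+o(1))C.
\]
Lemma~\ref{lem:plant}(a), with $v_i=y_i/\tau$, couples the submatrix with a planted block having some support $T$. With high probability, the two agree on at least $n'-o(n)\ge h-m$ rows. Let $A^0$ consist of $h-m$ of them, and put $b^0=\rho\tau1_T/\sqrt k$.

In the planted block, the residuals of $b^0$ are iid $N(0,\tau^2(1-\rho^2))$. With high probability, therefore,
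\[
\|Y_{A^0}-X_{A^0}b^0\|_2^2\le n\tau^2(1-\rho^2)=n\sigma^2\exp\{2C(1-R/a'+o(1))\}.
\]
Since $a'<\min(R,a)$, this is less than \eqref{eq:competitor} for small $\eta$ and large $n$. Every optimal solution then has the support of $b^0$. \qed

\end{document}
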